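# Bandits with Knapsacks: a Lagrangian Gap Suffices for Three Resources, but Not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankararaman and Slivkins gave a logarithmic regret bound for Bandits with Knapsacks (BwK), measured against the best fixed distribution over arms. They assume that a single arm is optimal, that the other arms have a Lagrangian gap, and that there are $d=2$ resources, counting time. We determine how far this result extends in $d$. Fix the gap and the number of arms, and let the budgets be proportional to the horizon $T$. The minimax regret is then polylogarithmic for $d\le 3$, and is $\tilde\Theta(T^{(d-3)/(4d-10)})$ for $d\ge4$. Thus a fourth resource forces regret $T^{1/6}$, a fifth forces $T^{1/5}$, and the exponent increases towards $1/4$. Our bounds are also tight in the number of arms.

## 1 Introduction

In *Bandits with Knapsacks* (BwK), a learner repeatedly pulls one of $K$ arms. Each pull yields a random reward and uses up random amounts of $d$ resources, one of which is time. The process ends when some budget is exceeded. With horizon $T$ and budgets proportional to $T$, the optimal worst-case regret is $\tilde\Theta(\sqrt{KT})$ [1, 3].

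In ordinary bandits, a constant gap between the best arm and the rest makes regret logarithmic. Sankararaman and Slivkins [13] proposed an analogue for BwK. They call an instance *best-arm-optimal* if its linear relaxation is solved by a single arm, and they measure the other arms by their *Lagrangian gap*. For $d=2$, they bound regret against the best fixed distribution by $\log T$ times a function of $K$ and the gap.

They also state an $\Omega(\sqrt T)$ lower bound for $d>2$. Its proof first perturbs the instance until two arms enter the optimal solution, so it does not concern best-arm-optimal instances. This leaves open what best-arm-optimality and a constant gap guarantee when $d>2$.

We answer this question for every $d$. Up to logarithmic factors, the minimax regret for $3\le K\le\sqrt T$ is as follows.

| $d$ | $2$ | $3$ | $4$ | $5$ | $6$ | any $d\ge3$ |
|---|---|---|---|---|---|---|
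| regret | $K$ | $K$ | $K^{2/3}T^{1/6}$ | $K^{3/5}T^{1/5}$ | $K^{4/7}T^{3/14}$ | $K\,(\sqrt T/K)^{\frac{d-3}{2d-5}}$ |

The table combines two results.

**1.** We prove the lower bounds, with no logarithmic loss. In the hard instances, the best arm is feasible in expectation and its mean reward exceeds all others by at least $1/4$. The linear relaxation has unique primal and dual solutions. So for $d\ge 4$, no bound in terms of the Lagrangian gap can be polylogarithmic in $T$.

**2.** We give an algorithm that matches the lower bounds up to a factor $O(\log^5T)$. In particular, polylogarithmic regret extends to $d=3$. The algorithm does not know the gap, and it keeps regret $\tilde O(\sqrt{KT})$ on instances that are not best-arm-optimal.

The difficulty arises when the best arm nearly exhausts several resources. Noise then decides which one runs out first, and it need not be one that binds in the linear relaxation. An arm with a large Lagrangian gap can be slightly profitable at the price of the resource that does run out.

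The exponent comes from the following informal calculation. Suppose a fixed distribution pulls such an arm $m$ times and gains $\varepsilon$ per pull. A learner pays about $K/\varepsilon$ to find the arm. The fixed distribution, in turn, pays a constant per pull whenever the noise is too small to make the pulls worthwhile. In our construction this has probability about $(m/\sqrt T)^{d-3}$. Equating
$$\varepsilon m,\qquad K/\varepsilon,\qquad m\,(m/\sqrt T)^{d-3}$$
gives the table.

**Related work.** BwK is due to Badanidiyuru, Kleinberg and Slivkins [3]. Logarithmic regret for general $d$, even against the linear relaxation, was obtained by Flajolet and Jaillet [6], Li, Sun and Ye [10], and Kumar and Kleinberg [8]. These bounds depend on non-degeneracy parameters, including the slack of the non-binding constraints. Li, Sun and Ye suggest that parameters of this kind may be unavoidable. Our hard instances satisfy their non-degeneracy assumption, and their parameters $\sigma$ and $\chi$ are constants there. Only their parameter $\delta$, which accounts for slack, is small. So some such parameter is indeed unavoidable for $d\ge4$, even against the best fixed distribution.

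Noise can cause a loss of order $\sqrt T$ against the linear relaxation even when the instance is known [6, 8]. A range of polynomial rates also arises in online allocation with known distributions [4]. Our lower bound differs from these in that it is entirely a cost of learning: an algorithm that knows the instance can simply play the benchmark.

We reuse several ideas.
- The third phase of our algorithm adapts the optimistic algorithm for concave objectives of Agrawal and Devanur [1], and is analyzed through confidence sums as in [13].
- Correcting a static plan by re-solving it is standard in revenue management [5, 12].
- Paying $K/\varepsilon$ for an error tolerance $\varepsilon$ is familiar from lenient regret [11] and the Pareto regret frontier [9].
- We stabilize a stopping time with a random threshold, as in replicable learning [7].
- The change of measure in the lower bound follows [2].

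**Map of the paper.** Section 2 defines the problem. The upper bound is in Section 3 and the lower bound is in Section 4; they can be read independently. The appendices contain standard tools and the technical proofs for Section 3.

## 2 Preliminaries

There are $K$ arms and $d\ge2$ resources, each with budget $B=\rho T$. Pulling arm $a$ gives an independent sample from an unknown distribution on $[0,1]^{d+1}$. The sample consists of a reward, with mean $r(a)$, and a consumption of each resource $j$, with mean $c_j(a)$. Every pull consumes exactly $\rho$ of the resource *time*. One arm, the *null arm*, earns nothing and consumes only time.

Let $\tau\le T+1$ be the first round in which the total consumption of some resource exceeds $B$. The total reward in the rounds before $\tau$ is $\mathrm{REW}$. The benchmark $\mathrm{OPT_{FD}}$ is the largest expected reward obtainable by drawing the arm from one fixed distribution in every round. *Regret* means $\mathrm{OPT_{FD}}-\mathbb E[\mathrm{REW}]$.

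**Simplifications and notation.** We fix $d$, $\rho\in(0,1)$ and a gap $\gamma\in(0,1/4]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on these three, and $T$ is sufficiently large in terms of them. We assume $3\le K\le\sqrt T$ and write
$$L=\ln T,\qquad k=\max(d-3,0),\qquad x=(K/\sqrt T)^{1/(2k+1)}\in(0,1].$$
The rate in the table is
$$R:=Kx^{-k}=x^{k+1}\sqrt T. \tag{2.1}$$
We extend $r$ and $c_j$ linearly to nonnegative vectors indexed by arms. We write $|y|$ for the $\ell_1$-norm, and $g^+,g^-$ for the positive and negative parts of a number $g$.

**Linear relaxation.** Let $\mathrm{OPT_{LP}}$ be the maximum of $r(X)$ over distributions $X$ with $c_j(X)\le\rho$ for all $j$. The dual program minimizes $\sum_j\lambda_j$ over $\lambda\ge0$, subject to $\rho^{-1}\sum_j\lambda_jc_j(a)\ge r(a)$ for all arms $a$. For an optimal $\lambda$, the Lagrangian gap of [13] equals
$$G_{\mathrm{LAG}}(a)=\rho^{-1}\textstyle\sum_j\lambda_jc_j(a)-r(a).$$

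**Definition 2.1.** An instance is *best-arm-optimal* if the relaxation has a unique optimal solution, and this solution uses exactly one non-null arm $a^*$. The other non-null arms form the set $A$ of *side arms*. The class $\mathcal C$ consists of the best-arm-optimal instances in which, for some optimal $\lambda$, every side arm has $G_{\mathrm{LAG}}(a)\ge\gamma$.

The remaining conditions in the definition of [13] hold automatically when $B=\rho T$.

For an instance in $\mathcal C$, put $\bar c=\max_jc_j(a^*)\ge\rho$ and $\kappa=r(a^*)/\bar c$. Then $\mathrm{OPT_{LP}}=\rho\kappa$. By complementary slackness, the distribution $\pi=\lambda/\mathrm{OPT_{LP}}$ is supported on $\{j:c_j(a^*)=\bar c\}$. The gap condition becomes
$$\kappa\textstyle\sum_j\pi_jc_j(a)-r(a)\ge\gamma\qquad\text{for all }a\in A. \tag{2.2}$$
In particular, $\gamma\le\kappa\le1/\rho$.

## 3 Upper bounds

**Theorem 3.1.** There is an algorithm with regret $O(R\log^5T)$ on every instance in $\mathcal C$. It can be modified to also satisfy $T\cdot\mathrm{OPT_{LP}}-\mathbb E[\mathrm{REW}]=\tilde O(\sqrt{KT})$ on every BwK instance.

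We prove the first statement here. The modification is in Appendix C.

### 3.1 The algorithm

The algorithm plays the best arm almost to the end, looks at the leftover budgets, and only then considers side arms. It charges itself a random penalty $\varepsilon$ for each side pull. A small penalty finds small gains, but makes exploration expensive.

Set
$$H=\lceil L\sqrt T\rceil,\qquad B_0=B-K\lceil L^2\rceil,\qquad \varepsilon_0=x^k/L^2.$$
Draw $U$ uniformly from $[0,1]$ and let $\varepsilon=\varepsilon_0\max(U,1/T)$. Independently, draw $\theta$ uniformly from $\{4H,\ 4H+\rho H/2\}$. Each phase computes empirical means from its own samples.

**Phase 1.** Pull every non-null arm $\lceil L^2\rceil$ times. Let $\hat a$ maximize the empirical value of $r(a)/\max_jc_j(a)$. Treat the other non-null arms as the side arms.

**Phase 2.** Pull $\hat a$ in blocks of $H$ rounds. Let $S_j(t)$ be the consumption of resource $j$ in the first $t$ of these pulls. Stop at the first block end $t_0$ with $B_0-\max_jS_j(t_0)\le\theta$. Record the *leftover budgets* $b_j=B_0-S_j(t_0)$ and the empirical ratio $\hat\kappa$ of $\hat a$.

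**Phase 3.** Let $Y=\{y\in\mathbb R_+^A:|y|\le H\}$. Pull each side arm once, and set $z_0=0$ and $N_0(a)=1$. For $s=1,\dots,H$:

- Using the current empirical means, define
$$\hat f_s(y)=\hat r(y)+\hat\kappa\min_j\,(b_j-\hat c_j(y)),\qquad \mathrm{Rad}_s(y)=\frac4\rho\sum_a y(a)\sqrt{L/N_{s-1}(a)}.$$
- Let $y_s$ maximize $\hat f_s(y)+\mathrm{Rad}_s(y)-\varepsilon|y|$ over $Y$. This is a linear program.
- Set $z_s=z_{s-1}+y_s/H$. Pull each side arm $a$ until its count in this phase is $N_s(a)=1+\lfloor z_s(a)\rfloor$.

**Phase 4.** Pull $\hat a$ until the process stops.

In every run, $3H<\min_jb_j\le5H$ and $\rho T/2\le t_0\le T$. Phase 3 makes at most $H+K\le2H$ pulls, so no budget is exceeded before Phase 4.

### 3.2 Basic analysis: reduction to a one-shot problem

By (2.2), every side arm has $r(a)/\max_jc_j(a)\le\kappa-\gamma$. Hoeffding's inequality then gives $\hat a=a^*$ with probability $1-O(T^{-2})$. We therefore analyze Phases 2–4 as if $\hat a=a^*$ always. All rewards and budgets are $O(T)$, so events of probability $O(T^{-2})$ have a negligible effect on their expectations.

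The *clean event* is that, for all $t\le t_0$, the total reward and consumptions in the first $t$ pulls of Phase 2 are within $2\sqrt{TL}$ of their means. It has probability $1-O(T^{-2})$.

**Claim 3.2.** On the clean event:

(a) $|\hat\kappa-\kappa|=O(\sqrt{L/T})$.

(b) If $b_j\le7H$, then $\bar c-c_j(a^*)=O(H/T)$.

(c) $|t_0-B_0/\bar c|=O(H)$, so $t_0$ lies in a deterministic set of size $O(1)$. For one of the two values of $\theta$, which depends only on the instance, $t_0$ equals a deterministic number $t^\circ$.

*Proof.* Part (a) holds because $t_0\ge\rho T/2$ and the denominators are at least $\rho$.

For (b), take $i$ with $c_i(a^*)=\bar c$. Then $t_0(\bar c-c_j(a^*))\le b_j-b_i+4\sqrt{TL}\le8H$.

For (c), the quantity compared with $\theta$ at a block end $t$ is within $2\sqrt{TL}<\rho H/8$ of $B_0-\bar ct$. This gives the first assertion. The numbers $B_0-\bar ct$ at distinct block ends are at least $\rho H$ apart, while the two thresholds are $\rho H/2$ apart. So one threshold is farther than $\rho H/8$ from all these numbers. For that threshold, every comparison has a predetermined outcome. ∎

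Given the leftover budgets, define
$$f(y)=r(y)+\kappa\min_j\,(b_j-c_j(y)),\qquad \Gamma_\varepsilon=\max_{y\in Y}\ \big(f(y)-\varepsilon|y|\big).$$
The function $f$ is concave and $O(1)$-Lipschitz on $\mathbb R_+^A$. It approximates the value of making the side pulls $y$ and then finishing with $a^*$. Let $\mathrm{REW}_i$ be the reward collected in Phase $i$.

We need three lemmas, which are proved in Appendix B. The first says that the benchmark must choose its side pulls without seeing $b$.

**Lemma 3.3 (benchmark).** There is a deterministic $y\in\mathbb R^A_+$ with $|y|=O(\sqrt T)$ such that
$$\mathrm{OPT_{FD}}\le\mathbb E[\mathrm{REW}_2]+\mathbb E[f(y)]+O(KL^2).$$

The algorithm chooses after seeing $b$, but pays the penalty.

**Lemma 3.4 (algorithm).** $\ \mathbb E[\mathrm{REW}]\ge\mathbb E[\mathrm{REW}_2]+\mathbb E[\Gamma_\varepsilon]-O(RL^5)$.

The last lemma describes the distribution of $b$. Let $\sigma_{ij}\le1$ be the standard deviation of the difference between the consumptions of $i$ and $j$ in one pull of $a^*$. Put
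$$\sigma=\min_{i\ne j}\sigma_{ij},\qquad \varphi(w)=\min\Big(1,\frac{w}{\sigma\sqrt T}\Big),$$
where division by zero gives $+\infty$.

**Lemma 3.5 (leftover budgets).** Let $w\ge L^{3/2}$.

(a) For $i\neq j$, $\ \Pr[|b_i-b_j|\le w]=O\big(w/(\sigma_{ij}\sqrt T)\big)$.

(b) If $c_{j_0}(a^*)=\bar c$, then
$$\Pr\big[b_{j_0}\le\min_jb_j+w\big]\ge\Omega\big(\varphi(w)\cdot\min(1,w/\sqrt T)^k\big)-O(T^{-2}).$$

### 3.3 Main computation: proof of Theorem 3.1

Take $y$ from Lemma 3.3, and let $m=|y|\le H$ and $g=f(y)-f(0)$. By Lemmas 3.3 and 3.4, it suffices to prove
$$\mathbb E[f(y)-\Gamma_\varepsilon]=O(R+L^2).$$
If $m\le L^2$, this follows from $\Gamma_\varepsilon\ge f(0)$. So assume $m>L^2$.

**Step 1: what the penalty costs.** Let $D$ be the difference between the two smallest coordinates of $b$, capped at $H$. We claim that
$$\mathbb E[\Gamma_\varepsilon\mid b]-f(0)\ \ge\ g^+-\varepsilon_0m\min(1,m/D). \tag{3.1}$$
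The choices $0$ and $y$ show that $\Gamma_\varepsilon-f(0)\ge g^+-\varepsilon_0m$. This covers $D\le m$.

Otherwise let $\Lambda=D/m\in(1,T]$, and let $i$ minimize $b_i$. The vector $\Lambda y$ lies in $Y$ and has $0\le c_j(\Lambda y)\le D$ for all $j$. So $i$ still attains the minimum in $f(\Lambda y)$, and
$$f(\Lambda y)-f(0)=\Lambda\,(r(y)-\kappa c_i(y))\ge\Lambda g.$$
The penalty is independent of $b$, and $\varepsilon\le\varepsilon_0/\Lambda$ with probability $1/\Lambda$. In that case $\Gamma_\varepsilon-f(0)\ge\Lambda(g-\varepsilon_0m/\Lambda)^+$. In every case $\Gamma_\varepsilon\ge f(0)$. This proves (3.1).

Next we average over $b$. By Lemma 3.5(a), for $i\ne j$,
$$\mathbb E\min\Big(1,\frac m{|b_i-b_j|}\Big)\le\frac1T+\int_{1/T}^1\Pr\big[|b_i-b_j|\le m/u\big]\,du=O(L\varphi(m)).$$
Here we used $\varphi(m)\ge\min(1,m/\sqrt T)\ge1/T$. The same bound gives $m/H\le\varphi(m)$. Summing over pairs,
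$$\mathbb E\min(1,m/D)=O(L\varphi(m)). \tag{3.2}$$

**Step 2: what the benchmark loses by not adapting.** By (2.2), some resource $j_0$ in the support of $\pi$ satisfies $\kappa c_{j_0}(y)-r(y)\ge\gamma m$. Hence
$$g\le\kappa\,(b_{j_0}-\min_jb_j)-\gamma m.$$
Apply Lemma 3.5(b) with $w=\gamma m/(2\kappa)$. Since $m=O(\sqrt T)$, we get
$$\mathbb E[g^-]\ge\Omega\big(m\,\varphi(m)\,(m/\sqrt T)^k\big)-O(1). \tag{3.3}$$

**Step 3: comparison.** Combining (3.1)–(3.3), for some constants $C_1,C_2>0$,
$$\mathbb E[f(y)-\Gamma_\varepsilon]\le m\,\varphi(m)\Big(\frac{C_1x^k}{L}-C_2\big(m/\sqrt T\big)^k\Big)+O(1).$$
If $k=0$ or $m\ge x\sqrt T$, the bracket is negative for large $T$. Otherwise the right-hand side is $O(x^{k+1}\sqrt T)=O(R)$. ∎

## 4 Lower Bounds

**Theorem 4.1.** Every algorithm has regret $\Omega(R)$ on some instance in $\mathcal C$. The instance can be chosen so that $a^*$ is feasible on its own, time is the only binding resource, and $r(a^*)\ge r(a)+1/4$ for all other arms $a$.

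For $d\le3$ we have $R=K$, and the proof is immediate. Give one uniformly random non-null arm reward $1$ and the others reward $0$, and let all arms consume only time. Finding the good arm wastes at least $(K-2)/2$ rounds in expectation. From now on $d\ge4$, so $k=d-3\ge1$.

### 4.1 Problem instances

In this section we measure consumption in units of $\rho$. Every budget is then $T$, every round uses one unit of time, and consumptions may range over $[0,1/\rho]$.

Let $\beta\in(0,1]$ be a small constant, chosen in Lemma 4.3. Put
$$\varepsilon=x^k/4,\qquad m=\beta x\sqrt T,\qquad \eta=\min(1/2,\ 1/\rho-1).$$
These parameters satisfy
$$\varepsilon m=\frac{\beta R}4\ge\frac{\beta T^{1/6}}4,\qquad \varepsilon^2m\le K-2,\qquad (m/\sqrt T)^k\le4\beta\varepsilon,\qquad \beta T^{1/3}\le m\le\beta\sqrt T. \tag{4.1}$$

The $d=k+3$ resources are time, the *main* resources $1,\dots,k+1$, and a *shadow* of resource $1$. Each pull of $a^*$ draws an index $J$ uniformly from $\{1,\dots,k+1\}$ and sets
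$$\xi_j=\eta\Big(\mathbf 1\{J=j\}-\frac1{k+1}\Big).$$
The consumptions are as follows.

| | resource $1$ | resource $j=2,\dots,k+1$ | shadow | time |
|---|---|---|---|---|
| $a^*$ | $1-\frac1T+\xi_1$ | $1-\frac1T+\xi_j$ | $1-\frac mT+\xi_1$ | $1$ |
| each of the $K-2$ side arms | $u_1:=\frac12$ | $u_j:=\frac12+\varepsilon$ | $1$ | $1$ |

Arm $a^*$ always has reward $1$. In instance $\mathcal I_0$, all side arms have Bernoulli rewards with mean $1/2-\varepsilon$. For a side arm $a$, instance $\mathcal I_a$ is the same except that $r(a)=1/2+\varepsilon$.

In all these instances, $a^*$ has the largest reward and leaves slack in every resource except time. So the dual solution is unique and is supported on time, and each side arm $a'$ has $G_{\mathrm{LAG}}(a')=1-r(a')\ge1/4$. All the instances belong to $\mathcal C$.

The construction has two ingredients. The noise terms $\xi_j$ sum to zero, so some main resource almost always runs out well before time does. If that resource is $1$, the good side arm gains $\varepsilon$ per pull. The shadow resource allows this gain for only about $2m$ pulls, so a learner cannot recover its exploration cost by exploiting the arm on a larger scale than the benchmark does.

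### 4.2 Accounting for rewards

Draw the outcomes of $a^*$ in advance. Let $W_j(t)$ be the sum of $\xi_j$ over the first $t$ of them. Put $h=\lceil L\sqrt T\rceil$ and $t_1=T-h$. Let $I$ be the smallest index maximizing $W_j(t_1)$. By symmetry, $\Pr[I=1]\ge1/(k+1)$. Our reference value is
$$V=T-\mathbb E[W_I(t_1)].$$

Fix any algorithm. Let $M$ and $N_a$ count the pulls of $a^*$ and of side arm $a$ in rounds $1,\dots,\tau$, and let $N=\sum_aN_a$. After round $\tau$, the remaining budgets are
$$\ell_j=T-M-W_j(M)-u_jN+\frac MT,\qquad \ell_{\rm sh}=T-M-W_1(M)-N+\frac{mM}T,\qquad \ell_{\rm time}=T-\tau.$$
All of them are at least $-2$, and at least one is negative. Define
$$P=M+\textstyle\sum_ar(a)N_a-T+W_I(\max(M,t_1)).$$

For $s>t_1$, the pair $(I,\mathbf 1\{M\ge s\})$ is independent of the $s$-th outcome of $a^*$. Hence $\mathbb E[W_I(\max(M,t_1))]=\mathbb E[W_I(t_1)]$. By optional stopping, the expected reward in rounds $1,\dots,\tau$ is $\mathbb E[M+\sum_ar(a)N_a]$. Therefore
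$$\big|\,\mathbb E[\mathrm{REW}]-V-\mathbb E[P]\,\big|\le1. \tag{4.2}$$
When $M\ge t_1$, substituting the formula for $\ell_I$ gives
$$P=\textstyle\sum_a(r(a)-u_I)N_a-\ell_I+M/T. \tag{4.3}$$

**Lemma 4.2.** Every algorithm satisfies
$$\begin{aligned}\mathbb E[\mathrm{REW}]&\le V-\varepsilon\,\mathbb E[N]+O(1)&&\text{on }\mathcal I_0,\\ \mathbb E[\mathrm{REW}]&\le V+\varepsilon\,\mathbb E[\min(N_a,2m)]+O(1)&&\text{on }\mathcal I_a.\end{aligned}$$

*Proof.* Suppose first that $M\ge t_1$. On $\mathcal I_0$, (4.3) gives $P\le-\varepsilon N+4$. On $\mathcal I_a$, it gives $P\le4$ if $I\ne1$, and $P\le\varepsilon N_a+4$ if $I=1$. When $I=1$, we may substitute the formula for $\ell_{\rm sh}$ instead:
$$P=\textstyle\sum_{a'}(r(a')-1)N_{a'}-\ell_{\rm sh}+mM/T\le m-(\tfrac12-\varepsilon)N_a+4.$$
For $N_a\ge2m$ this is at most $2\varepsilon m+4$. So $P\le\varepsilon\min(N_a,2m)+4$ on $\mathcal I_a$.

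Now suppose $M<t_1$. Since $M+N\le T+1$, we have $M+\frac34N\le T-h/4+1$. So both $P+\varepsilon N$ on $\mathcal I_0$ and $P$ on $\mathcal I_a$ are at most $W_I(t_1)-h/4+1$. By Hoeffding's inequality, this exceeds $1$ with probability $O(T^{-2})$. It is always $O(T)$. The lemma now follows from (4.2). ∎

### 4.3 The value of the benchmark

**Lemma 4.3.** If $\beta$ is a small enough constant, then
$$\mathrm{OPT_{FD}}(\mathcal I_0)\ge V-O(L^2),\qquad \mathrm{OPT_{FD}}(\mathcal I_a)\ge V+\frac{\varepsilon m}{4(k+1)}-O(L^2).$$

*Proof.* Consider the distribution that plays $a$ with probability $\mu/T$ and $a^*$ otherwise. We take $\mu=0$ on $\mathcal I_0$ and $\mu=m$ on $\mathcal I_a$. The implicit constants below do not depend on $\beta$, once $T$ is large in terms of $\beta$.

Let $\zeta=2\sqrt{hL}$. By the Hoeffding and Chernoff bounds, the following hold with probability $1-O(T^{-2})$:

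- $|W_j(t)|\le h/4$ for all $j$ and all $t\le T+1$;
- $|W_j(t)-W_j(t_1)|\le\zeta$ for all $j$ and all $t_1\le t\le T+1$;
- arm $a$ appears at least $\mu/2$ times among the first $t_1$ draws from the distribution, and at most $3\mu/2$ times among the first $T+1$.

Assume this event. Every remaining budget is at least $T-M-h/4-N$, and one is negative. Hence $M\ge t_1$, and so $\mu/2\le N\le3\mu/2$. By (4.3),
$$P\ge\tfrac12\varepsilon\mu\,\mathbf 1\{I=1\}-\ell_I. \tag{4.4}$$

To bound $\ell_I$, we look at which budget is negative. We have $\ell_{\rm sh}-\ell_1=(m-1)M/T-N/2\ge0$. So either a main resource or time has a negative remaining budget. If $\ell_I<0$, there is nothing to bound. Two cases remain.

**Case 1: $\ell_j<0$ for a main resource $j\ne I$.** With $w_1=2\zeta+2\varepsilon\mu$,
$$\ell_I<\ell_I-\ell_j=W_j(M)-W_I(M)+(u_j-u_I)N\le w_1-\big(W_I(t_1)-W_j(t_1)\big).$$

**Case 2: $\ell_{\rm time}<0$.** Here $\tau=M+N$. With $w_2=\zeta+\mu+2$,
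$$\ell_I<\ell_I-\ell_{\rm time}=-W_I(M)+(1-u_I)N+M/T\le w_2-W_I(t_1).$$

In both cases the subtracted term is nonnegative, since $I$ is a maximizer and $\sum_jW_j=0$. Therefore
$$\mathbb E[\ell_I^+]\le w_1\sum_{i\ne j}\Pr\big[|W_i(t_1)-W_j(t_1)|\le w_1\big]+w_2\Pr\big[W_I(t_1)\le w_2\big]+O(1).$$

The difference $W_i-W_j$ is a lazy simple random walk with step $\eta$. So each probability in the sum is $O(w_1/\sqrt T)$.

If $W_I(t_1)\le w_2$, then the zero-sum condition forces every $W_j(t_1)$ into $[-kw_2,w_2]$. This leaves $O(w_2^k)$ possible values for the multinomial vector of index counts. Each value has probability $O(T^{-k/2})$, by Stirling's formula. Thus
$$\mathbb E[\ell_I^+]=O\big(1+w_1^2/\sqrt T+w_2^{k+1}/T^{k/2}\big).$$
Since $k\ge1$, we have $(\zeta+2)^{k+1}/T^{k/2}\le(\zeta+2)^2/\sqrt T=O(L^2)$. Using (4.1),
$$\mathbb E[\ell_I^+]=O\big(L^2+\varepsilon^2\mu^2/\sqrt T+\mu(\mu/\sqrt T)^k\big)=O(L^2+\beta\varepsilon\mu).$$
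By (4.2) and (4.4), the distribution earns at least
$$V+\frac{\varepsilon\mu}{2(k+1)}-O(L^2+\beta\varepsilon\mu).$$
A small enough $\beta$ gives both claims. ∎

### 4.4 Finishing the proof of Theorem 4.1

Choose a constant $\delta>0$ with $2\delta+2\sqrt{22\delta}\le\frac1{8(k+1)}$. Write $\mathbb E_0$ and $\mathbb E_a$ for expectations under $\mathcal I_0$ and $\mathcal I_a$.

If the regret on $\mathcal I_0$ is at least $\delta\varepsilon m$, we are done by (4.1). Otherwise, Lemmas 4.2 and 4.3 give
$$\varepsilon\,\mathbb E_0[N]\le\delta\varepsilon m+O(L^2)\le2\delta\varepsilon m.$$
So some side arm $a$ has $\mathbb E_0[N_a]\le2\delta m/(K-2)$.

The instances $\mathcal I_0$ and $\mathcal I_a$ differ only in the reward of $a$. Since $\varepsilon\le1/4$, the KL-divergence between the two reward distributions is at most $22\varepsilon^2$. By the chain rule and (4.1), the divergence between the two runs is at most $22\varepsilon^2\,\mathbb E_0[N_a]\le44\delta$. By Pinsker's inequality, their total variation distance is at most $\sqrt{22\delta}$. Hence
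$$\mathbb E_a[\min(N_a,2m)]\le2\delta m+2m\sqrt{22\delta}\le\frac m{8(k+1)}.$$
By Lemmas 4.2 and 4.3, the regret on $\mathcal I_a$ is at least $\frac{\varepsilon m}{8(k+1)}-O(L^2)=\Omega(R)$. ∎

## 5 Discussion: significance and novelty

Theorems 3.1 and 4.1 locate the limit of the approach in [13]. Best-arm-optimality and a constant Lagrangian gap guarantee polylogarithmic regret exactly when $d\le3$. With more resources the two assumptions still help considerably, since the exponent of $T$ stays below $1/4$.

The argument of [13] for $d=2$ identifies $\mathrm{OPT_{FD}}$ with the reward of always playing $a^*$. We do not use this step, even for $d=2$, because it can fail when two resources are nearly tied. To illustrate, let $a^*$ have reward $1$ and noisy consumption with mean $\rho$. Let a side arm have reward $3/4$ and consume only time. Then $N$ side pulls lead to reward about $T-N/4-(W-N)^+$, where $W$ is centered noise of order $\sqrt T$. A suitable $N$ improves on $N=0$ by order $\sqrt T$.

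The dependence on $d$ comes from a small-ball probability, which measures how cheaply a fixed distribution can hedge against noise. The lower bound spends one resource on the shadow, leaving $d-3$ dimensions of noise. The random penalty shows that this cannot be avoided. The same factor $\varphi(m)$ appears in (3.2) and (3.3), so making all resources fluctuate relative to one another helps the algorithm as much as it helps the benchmark.

Our bounds are minimax statements, and the hard instances depend on $T$. They concern $\mathrm{OPT_{FD}}$ and linear budgets. The lower bound carries over to any stronger benchmark, but we do not claim this for the upper bound. We have not optimized the factor $\log^5T$ or the dependence on $d$, $\rho$ and $\gamma$.

## Appendix A. Standard tools

Besides textbook concentration inequalities and Wald's identity, we use two results. Neither requires a nonsingular covariance matrix.

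**Theorem A.1** (Zaitsev [16], in coupling form via [15]). Let $S$ be a sum of independent, mean-zero random vectors in $[-1,1]^d$. For every $w>0$, one can couple $S$ with a centered Gaussian vector $Z$ of the same covariance so that
$$\Pr[\|S-Z\|_\infty>w]\le C_d\,e^{-w/C_d},$$
where $C_d$ depends only on $d$.

**Theorem A.2** (Šidák [14]). If $Y_1,\dots,Y_n$ are centered and jointly Gaussian, and $w>0$, then
$$\Pr[\,|Y_i|\le w\text{ for all }i\,]\ge\prod_i\Pr[|Y_i|\le w].$$

## Appendix B. Technical proofs for Section 3

### B.1 Leftover budgets: proof of Lemma 3.5

Fix a deterministic $t\in[\rho T/2,T]$. By Theorem A.1, with probability $1-O(T^{-2})$ the vector $S(t)-\mathbb E S(t)$ is within $O(L)$ of a centered Gaussian vector $Z$. The difference $Z_i-Z_j$ has standard deviation $\sigma_{ij}\sqrt t$.

**Part (a).** Bounding the Gaussian density by its maximum gives
$$\Pr[|S_i(t)-S_j(t)|\le w]=O\big(w/(\sigma_{ij}\sqrt T)\big).$$
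This bound absorbs errors of order $T^{-2}$, since $\sigma_{ij}\le1$. Now sum over the $O(1)$ values of $t_0$ allowed by Claim 3.2(c).

**Part (b).** Take $t=t^\circ$. The threshold $\theta$ is independent of the outcomes of $a^*$. So by Claim 3.2(c), the probability in question is at least
$$\tfrac12\Pr[S_j(t)-S_{j_0}(t)\le w\text{ for all }j]-O(T^{-2}).$$
Resource $j_0$ has the largest mean consumption, and $w/2$ exceeds the coupling error. It therefore suffices to bound from below the probability of
$$\{Z_j-Z_{j_0}\le w/2\text{ for all }j\}. \tag{B.1}$$
For $d=2$, this probability is at least $1/2$.

For $d\ge3$, choose $i\ne i'$ with $\sigma_{ii'}=\sigma$, and a third resource $j_1$. Let $E$ be the event that $|Z_j-Z_i|\le w/4$ for all $j\notin\{i,j_1\}$. It consists of $d-2$ constraints. One involves a standard deviation of at most $\sigma\sqrt T$, and the other $k$ involve standard deviations of at most $\sqrt T$. By Theorem A.2,
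$$\Pr[E]=\Omega\big(\varphi(w)\min(1,w/\sqrt T)^k\big).$$
Let $E'=\{Z_i\le Z_{j_1}\}$ if $j_1=j_0$, and $E'=\{Z_{j_1}\le Z_i\}$ otherwise. The event $E$ is invariant under $Z\mapsto-Z$, so $\Pr[E\cap E']\ge\Pr[E]/2$. In both cases, $E\cap E'$ implies (B.1). ∎

### B.2 The benchmark: proof of Lemma 3.3

Let $X$ be a best fixed distribution. We may assume it gives the null arm probability zero, since deleting null rounds from a run only frees time. Let $p=1-X(a^*)$.

**Side arms are rare.** By Wald's identity, $\mathrm{OPT_{FD}}\le r(X)\,\mathbb E[\tau]$ and $c_j(X)\,\mathbb E[\tau]\le B+1$. Also $\tau>B$. So (2.2) gives
$$\mathrm{OPT_{FD}}\le\kappa(B+1)-\gamma pB.$$
Now consider the policy that always plays $a^*$. Its stopping time satisfies
$$B<\bar c\,\tau+\max_j\max_{t\le T+1}|S_j(t)-t\,c_j(a^*)|.$$
The maximum has expectation $O(\sqrt T)$, by Doob's inequality. So this policy earns at least $\kappa B-O(\sqrt T)$. Comparing the two bounds gives $p=O(T^{-1/2})$.

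For $a\in A$, define
$$y(a)=\frac{B_0}{\bar c}\cdot\frac{X(a)}{X(a^*)},\qquad y'(a)=t_0\cdot\frac{X(a)}{X(a^*)}.$$
The vector $y$ is deterministic, and both vectors have norm $O(\sqrt T)$. On the clean event, $|y-y'|=O(Hp)=O(L)$.

**Coupling.** Let the run of $X$ use the same sequence of outcomes of $a^*$ as Phase 2, with all its other randomness independent. Condition on $\theta$ and the history of Phase 2, and assume the clean event. Since $t_0$ is a stopping time, the later outcomes of $a^*$ remain independent samples.

Let $j$ minimize $b_j-c_j(y')$. Then $b_j\le5H+|y'|\le6H$. Claim 3.2(b) and the bound on $p$ give
$$r(X)/c_j(X)\le\kappa+O(H/T). \tag{B.2}$$

Follow the run of $X$, ignoring budgets, through its $t_0$-th pull of $a^*$. Its expected side pulls up to that point are $y'$, so its expected reward up to that point is $\mathrm{REW}_2+r(y')$. Let $q$ be the amount of resource $j$ consumed by these side pulls. Then $\mathbb E[q]=c_j(y')$.

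The number $Q\ge q$ of these side pulls is negative binomial, with mean and variance $O(\sqrt T)$. Since $b_j>3H$,
$$\mathbb E[(q-b_j)^+]\le\mathbb E[(Q-3H)^+]=O(\mathrm{Var}(Q)/H)=O(1).$$

By Wald's identity and (B.2), the expected reward after that point is at most
$$\frac{r(X)}{c_j(X)}\,\mathbb E\big[(b_j-q)^++K\lceil L^2\rceil+1\big]\le\kappa\,(b_j-c_j(y'))+O(H^2/T+KL^2).$$
So the conditional expected reward of $X$ is at most $\mathrm{REW}_2+f(y')+O(KL^2)$. Replace $y'$ by $y$ at a cost of $O(L)$, and take expectations. ∎

### B.3 The algorithm: proof of Lemma 3.4

Let $N=N_H$ be the vector of pull counts in Phase 3. Let $b'$ be $b$ minus the realized consumption in that phase. Assume the clean event throughout.

**Phase 3.** With probability $1-O(T^{-2})$, every empirical mean based on $n$ samples in this phase is within $2\sqrt{L/n}$ of the true mean. Assume this too. By Claim 3.2(a) and $\hat\kappa\le1/\rho$, for all $s$ and all $y\in Y$,
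$$|\hat f_s(y)-f(y)|\le\mathrm{Rad}_s(y)+5H|\hat\kappa-\kappa|\le\mathrm{Rad}_s(y)+O(L^2).$$
The choice of $y_s$ therefore gives
$$f(y_s)-\varepsilon|y_s|\ge\Gamma_\varepsilon-2\,\mathrm{Rad}_s(y_s)-O(L^2). \tag{B.3}$$

Next we bound the confidence sum. We have $z_s(a)\le z_{s-1}(a)+1\le2N_{s-1}(a)$. Hence
$$\sum_s\frac{z_s(a)-z_{s-1}(a)}{\sqrt{N_{s-1}(a)}}\le\sqrt2\int_0^{z_H(a)}\frac{dz}{\sqrt z}\le2\sqrt{2N(a)}.$$
By Cauchy–Schwarz, $\frac1H\sum_s\mathrm{Rad}_s(y_s)=O(\sqrt{KL|N|})$.

Average (B.3) over $s$. Since $f$ is concave, $z_H$ is the average of the $y_s$, and $|N-z_H|\le K$, we obtain
$$f(N)\ge\Gamma_\varepsilon+\varepsilon|N|-O\big(\sqrt{KL|N|}+K+L^2\big).$$
The realized reward and consumptions of Phase 3 are within $2\sqrt{KL|N|}$ of $r(N)$ and $c_j(N)$. By the AM–GM inequality, $O(\sqrt{KL|N|})\le\varepsilon|N|/2+O(KL/\varepsilon)$. Thus
$$\mathrm{REW}_3+\kappa\min_jb'_j\ge\Gamma_\varepsilon+\tfrac12\varepsilon|N|-O(KL^2/\varepsilon). \tag{B.4}$$

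**Phase 4.** Condition on the history so far, and let $i$ minimize $b'_i$. Then $b'_i\le5H$ and $b_i\le7H$. By Claim 3.2(b), $\bar c-c_i(a^*)=O(H/T)$.

Let $S'(s)$ be the consumption in $s$ further pulls of $a^*$. Let $\tau'$ be the first $s$ such that $S'_j(s)>b'_j$ for some $j$. The true remaining budgets are at least $b'$, so Wald's identity gives
$$\mathbb E[\mathrm{REW}_4]\ge r(a^*)\,\mathbb E[\tau']-1\ge\kappa\,\mathbb E[S'_i(\tau')]-1. \tag{B.5}$$

Put $\zeta_{ij}=C(\sigma_{ij}\sqrt{HL}+L^2)$ for a large constant $C$, and let $n=\lceil20H/\rho\rceil$. With probability $1-O(T^{-2})$, both of the following hold.

- $\tau'\le n$. This follows from Hoeffding's inequality, since $c_i(a^*)\ge\rho/2$.
- $S'_j(s)-S'_i(s)\le\zeta_{ij}$ for all $j\ne i$ and $s\le n$. This follows from Bernstein's inequality, since the mean of the difference is at most $n(\bar c-c_i(a^*))=O(L^2)$.

Assume both, and let $j$ be a resource with $S'_j(\tau')>b'_j$. If $j=i$, then $b'_i-S'_i(\tau')<0$. Otherwise
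$$b'_i-S'_i(\tau')\le\zeta_{ij}-(b'_j-b'_i)\le\zeta_{ij}\,\mathbf 1\{|b_i-b_j|\le\zeta_{ij}+|N|\},$$
because Phase 3 lowers each coordinate of $b$ by an amount in $[0,|N|]$.

Either $\kappa\zeta_{ij}\le\varepsilon|N|/2$, or $|N|<2\kappa\zeta_{ij}/\varepsilon$. In both cases,
$$\kappa\,(b'_i-S'_i(\tau'))\le\tfrac12\varepsilon|N|+\Xi,\qquad \Xi:=\kappa\sum_{j<j'}\zeta_{jj'}\,\mathbf 1\big\{|b_j-b_{j'}|\le(1+2\kappa/\varepsilon)\,\zeta_{jj'}\big\}. \tag{B.6}$$

**Conclusion.** Combine (B.4)–(B.6), and average over everything except $\varepsilon$:
$$\mathbb E[\mathrm{REW}_3+\mathrm{REW}_4\mid\varepsilon]\ge\mathbb E[\Gamma_\varepsilon-\Xi\mid\varepsilon]-O(KL^2/\varepsilon).$$
Consider one term of $\Xi$. If $\sigma_{jj'}\sqrt{HL}\le L^2$, the term is $O(L^2)$. Otherwise, since $b$ is independent of $\varepsilon$, Lemma 3.5(a) bounds its conditional expectation by
$$O\Big(\frac{\zeta_{jj'}^2}{\varepsilon\,\sigma_{jj'}\sqrt T}\Big)=O\Big(\frac{\sigma_{jj'}HL}{\varepsilon\sqrt T}\Big)=O(L^2/\varepsilon).$$
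Finally, $\mathbb E[1/\varepsilon]=(1+L)/\varepsilon_0$. The total error is $O(KL^3/\varepsilon_0)=O(RL^5)$. ∎

## Appendix C. Retaining the worst-case guarantee

We add a test at every block end $t$ of Phase 2. Form upper confidence bounds $r^{\rm up}$ and lower confidence bounds $c_j^{\rm low}$, with radius $2\sqrt{L/n}$ for $n$ samples. Use the $t$ samples of Phase 2 for $\hat a$ and the samples of Phase 1 for the other arms. Use exact values for time and for the null arm. Let $\hat\kappa_t$ be the current empirical ratio of $\hat a$, and let
$$\kappa^{\rm up}=\max_X\ \frac{r^{\rm up}(X)}{\max_jc^{\rm low}_j(X)},$$
where $X$ ranges over distributions on arms.

If $\kappa^{\rm up}>\hat\kappa_t+L/\sqrt t$, switch to the algorithm of [1]. Run it with the smallest remaining budget $B'$ and horizon $\lfloor B'/\rho\rfloor$. Let $\kappa_{\rm LP}=\max_Xr(X)/\max_jc_j(X)$, so that $T\cdot\mathrm{OPT_{LP}}=\kappa_{\rm LP}B$. By the guarantee of [1] against the linear relaxation, the expected reward after a switch is at least $\kappa_{\rm LP}B'-\tilde O(\sqrt{KT})$.

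Assume that all the confidence bounds are valid, which has probability $1-O(T^{-2})$.

**Instances in $\mathcal C$.** By (2.2), for large $T$ every arm other than $a^*$ satisfies $r^{\rm up}(a)\le\kappa\sum_j\pi_jc_j^{\rm low}(a)$. Arm $a^*$ satisfies this up to an error $O(\sqrt{L/t})$. Hence
$$\kappa^{\rm up}\le\kappa+O(\sqrt{L/t})\le\hat\kappa_t+L/\sqrt t.$$
So the algorithm never switches, and the analysis in Section 3 applies.

**Arbitrary instances.** Let $t$ be the last block end at which the algorithm does not switch, or $0$ if there is none. Since $\kappa^{\rm up}\ge\kappa_{\rm LP}$, the first $t$ pulls of Phase 2 earn
$$\hat\kappa_t\max_jS_j(t)\ge\kappa_{\rm LP}\max_jS_j(t)-L\sqrt T.$$
If Phase 2 ends without a switch, then $\max_jS_j(t)\ge B-\tilde O(\sqrt T)$. Otherwise the switch occurs one block later, and $B'\ge B-\max_jS_j(t)-\tilde O(\sqrt T)$. In both cases the expected total reward is at least $\kappa_{\rm LP}B-\tilde O(\sqrt{KT})$. This completes the proof of Theorem 3.1. ∎
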